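# Sharp Limits of the Rotation Equivariance Principle for Lipschitz Proximal Networks with Nonconvex Local Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation equivariant proximal networks rest on the principle that the proximal operator of an invariant prior is equivariant. A network solves the proximal problem only approximately, and the available stability bound for this principle assumes quadratic growth of the objective. We determine how much of the principle survives without that assumption. We consider local priors on a periodic grid of dimension $d\ge2$, inputs with Gaussian noise, and Lipschitz networks whose pixelwise equivariant error is bounded. Let $\varepsilon$ be the objective gap per pixel on the input and its rotation. If the interaction terms of the prior are smooth, the root mean square equivariant error is $O(\sqrt\varepsilon)$, however nonconvex the prior is. If they are only bounded, the worst-case error is $\Theta(\log^{-3/8}(1/\varepsilon))$ for $d=2$ and $\Theta(\log^{-1/(2d)}(1/\varepsilon))$ for $d\ge3$. The lower bounds are attained by a nonexpansive CNN with one hidden layer, for a two-channel prior that depends on $\varepsilon$. On the same prior, every translation and quarter-turn equivariant map needs receptive radius $\Omega(1/\varepsilon)$ to match this CNN. For priors with bounded interactions, radius $O(1/\varepsilon)$ always suffices.

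## 1 Introduction

A deep unfolding method replaces the proximal operator in an iterative restoration algorithm by a network. The design of this network is guided by symmetry. Celledoni et al. [2] proved that a single-valued proximal operator inherits the unitary symmetries of its regularizer. Fu et al. [1] observed that invariance is needed only on the outputs of the operator. They also found that common regularizers, including the nonconvex $L_0$ norm of the Laplacian, are nearly rotation invariant. On this basis they built rotation equivariant proximal networks, bounded their equivariant error, and improved several restoration methods.

The principle, however, concerns an exact minimizer, and a network is at best an approximate one. Two questions arise. Must a network that nearly solves the proximal problem be nearly equivariant? Can imposing equivariance make the problem harder to solve?

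For a convex prior both answers are reassuring. Strong convexity of the objective turns a gap $\varepsilon$ into an equivariant error $O(\sqrt\varepsilon)$. If the input distribution is rotation invariant, averaging a CNN over the four quarter turns does not increase its gap. Both arguments fail for nonconvex priors.

This study answers the two questions for local priors under Gaussian noise. Its contributions are as follows.

1) We extend the principle to Lipschitz networks with bounded pixelwise equivariant error, with no convexity or growth condition. The error is $O(\sqrt\varepsilon)$ for smooth interaction terms. For bounded ones it is $O(\log^{-\omega_d}(1/\varepsilon))$, where
$$\omega_2=\tfrac38,\qquad \omega_d=\tfrac1{2d}\quad(d\ge3).$$
The constants do not depend on the image size or on the architecture.

2) We construct examples showing that all these rates are optimal in the worst case. In particular, no bound of the form $\varepsilon^c$ holds uniformly over bounded interactions, even for nonexpansive CNNs with one hidden layer.

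3) We determine the worst-case price of equivariance for bounded interactions. A gap $\varepsilon$ that a standard CNN attains with receptive radius two can require radius $\Omega(1/\varepsilon)$ of every equivariant map, and radius $O(1/\varepsilon)$ is always enough.

Section 2 reviews related work. Section 3 presents the stability bounds, Section 4 the examples, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Related Work

### 2.1 Equivariant Proximal Operators

Equivariance has been imposed on proximal networks through group convolutions [1], [2], [4], and on plug-and-play denoisers through averaging [5]. The error bound of [1] measures the discretization error of an architecture that is equivariant by design.

The closest work is by Tan et al. [3, Theorem 3.3]. They allow a symmetry defect $\varepsilon$ in the regularizer, averaged over a dataset, and bound the squared equivariant error of the optimal restoration operator by $2\varepsilon/\mu$. Their data term is more general than ours. Their bound assumes that the objective grows quadratically, with constant $\mu$, on a neighbourhood containing both solutions being compared. This assumption excludes distant solutions of nearly equal value, which are the main difficulty with nonconvex priors.

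### 2.2 Symmetry Breaking and Noise

An equivariant map cannot break a symmetry of its input (see, e.g., [6]). Noisy images almost surely have no such symmetry, so our obstruction is different. Distant parts of a local equivariant network cannot agree on an orientation. This is a version of Kibble's mechanism for domain walls [15].

Our analysis weighs a gain inside a region against a cost on its boundary. That idea is due to Imry and Ma [7]. It was made rigorous for planar spin systems by Aizenman and Wehr [8] and quantified by Dario, Harel and Peled [9]. Their general results concern averages of an observable, and the effect fails in three dimensions [10]. Here the error is measured pixel by pixel, before averaging over the noise, and the Lipschitz property yields a bound in every dimension $d\ge2$.

For $d=2$ we use a theorem stated by Ding and Wirth [11], who trace it to Talagrand's treatment [13] of Leighton–Shor matching [12]. Our exponents $2\omega_d$ coincide with those of minimax grid matching [12], [14].

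## 3 Stability of the Equivariance Principle

### 3.1 General Framework

Images are defined on $\mathbb T=(\mathbb Z/n\mathbb Z)^d$, where $d\ge2$ and $n$ is a power of two. Each pixel has $n_0$ channels, and all norms are Euclidean unless marked otherwise. Let $W_v$ be the cube of odd side $p\le n$ centred at $v$, called a window. A *local prior* is
$$R(X)=\sum_v f(X_v)+\sum_v r(X_{W_v}).$$
The pixel term $f:\mathbb R^{n_0}\to[0,\infty]$ is proper and lower semicontinuous. The interaction term $r\ge0$ is lower semicontinuous and of one of two types:

- **(S)** $r$ has a $\beta$-Lipschitz gradient;
- **(B)** $r\le J$.

Type (S) includes Fields of Experts with Student-$t$ experts [17]. Type (B) includes the $L_0$ norm of the Laplacian. It also includes TV and second-order TV when $f$ confines pixel values to a bounded box.

The proximal objective and the suboptimality of $X$ are
$$\mathcal E(X;Y)=\tfrac12\|X-Y\|^2+R(X),\qquad \Delta(X;Y)=\mathcal E(X;Y)-\min\mathcal E(\cdot\,;Y).$$
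The input is $Y=X_0+\sigma Z$, with $X_0$ an arbitrary fixed image, $\sigma>0$ and $Z$ standard Gaussian. For a map $P$, put
$$\operatorname{gap}(P)=n^{-d}\,\mathbb E\,\Delta(P(Y);Y).$$

Let $\pi$ be an orthogonal transformation of image space and let $P^\pi=\pi^{-1}P\pi$. We study
$$\delta^2=n^{-d}\,\mathbb E\|P(\pi Y)-\pi P(Y)\|^2,\qquad \varepsilon=\operatorname{gap}(P)+\operatorname{gap}(P^\pi).$$
If $R$ is $\pi$-invariant, then $\varepsilon$ is the sum of the gaps of $P$ on the inputs $Y$ and $\pi Y$.

### 3.2 The Principle and Its Approximate Form

**Lemma 1** ([1], [2]). *If $\operatorname{prox}_R$ is single-valued and $R$ is invariant on its range under a group of orthogonal transformations, then $\operatorname{prox}_R$ is equivariant under that group.*

For our priors the minimizer is unique for almost every $Y$. Indeed, each minimizer is a subgradient of the finite convex function $Y\mapsto\frac12\|Y\|^2-\min\mathcal E(\cdot\,;Y)$. Hence the exact proximal operator of an invariant prior is equivariant almost everywhere, and the only issue is stability.

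The quantity $\varepsilon$ also accounts for approximate invariance. Put $X=P(Y)$ and $X'=P(\pi Y)$. Comparing $X'$ with $\pi X$ at the input $\pi Y$ gives
$$\Delta(P^\pi(Y);Y)\le\Delta(X;Y)+\Delta(X';\pi Y)+[R(\pi X)-R(X)]+[R(\pi^{-1}X')-R(X')]$$
whenever these terms are finite. Thus, as in [1], invariance is needed only on the outputs.

### 3.3 Theoretical Analysis

We make one assumption on the network.

**(A)** $P$ is $\Lambda$-Lipschitz, and $|P(y)_v-P^\pi(y)_v|\le M$ for all inputs $y$ and pixels $v$.

The second condition holds with $M=\sqrt{n_0}$ if the outputs lie in $[0,1]$ and $\pi$ permutes pixels. We do not assume that $P$ is local or translation equivariant.

**Theorem 1.** *For a prior of type (S), under (A),*
$$\delta\le C\sqrt\varepsilon,$$
*where $C$ depends only on $d,n_0,p,\beta,\Lambda,M,\sigma$.*

**Theorem 2.** *For a prior of type (B), under (A), if $\varepsilon<1$ then*
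$$\delta\le C\,\big(\log(1/\varepsilon)\big)^{-\omega_d},$$
*where $C$ depends only on $d,n_0,p,J,\Lambda,M,\sigma$.*

Three remarks help to read these results.

(I) Theorem 1 gives the convex rate without a growth condition. Locality and noise take its place. If two Lipschitz solvers disagree on a large cube, a small change of the input makes one of them worse there by more than the cost of exchanging them.

(II) In the plane a single cube gives only the exponent $1/4$. The exponent $3/8$ comes from exchanging the solvers on a random region whose boundary follows the noise at many scales.

(III) The bounds are non-asymptotic and uniform over priors. They do not assert that a given nonconvex prior has a Lipschitz solver with small gap.

## 4 Constructive Results

In this section $\pi$ is the quarter turn in the first two coordinates. Define
$$(Du)_v=\tfrac14\big(u_{v+e_1}+u_{v-e_1}-u_{v+e_2}-u_{v-e_2}\big).$$
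The operator $D$ is symmetric, has norm at most one on $\ell^2$ and on $\ell^\infty$, and satisfies $D\pi=-\pi D$. A map has *radius* $L$ if its output at $v$ depends only on the input within $\ell^\infty$ distance $L$ of $v$. It is *equivariant* if it commutes with $\pi$ and with all translations.

### 4.1 Optimality of the Rates

The rate in Theorem 1 is attained already for $R=0$. The CNN $P(Y)=Y+a\operatorname{clip}_{[-1,1]}(DY)$ has $\delta^2=4\varepsilon$ for every $a$. The rates in Theorem 2 need a real construction.

**Theorem 3.** *Fix $d\ge2$, $J>0$ and $\sigma>0$, and let $X_0=0$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon_0>0$. There exist a $\pi$-invariant prior of type (B), with $n_0=2$ and $p=7$, and a CNN $P$ with one hidden ReLU layer, a skip connection and $3\times3$ filters, satisfying (A) with $\Lambda=M=1$, such that for all $n\ge16J/\varepsilon_0$:*

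*(i) $\varepsilon\le\varepsilon_0$ and $\delta\ge c\,(\log(1/\varepsilon_0))^{-\omega_d}$;*

*(ii) every measurable equivariant map $F$ of radius $L$ satisfies*
$$\operatorname{gap}(F)\ge\frac{J}{16(L+3)}-\frac{\varepsilon_0}2 .$$

The construction has an amplitude $\alpha>0$, a cutoff $H$ and a scale $\theta\in(0,1]$, all fixed in the proof.

**Network architecture setting.** Take the even triangle wave of period $20\alpha$ that equals $\alpha-|x|/5$ for $|x|\le10\alpha$. Let $H>0$ be one of its zeros, and let $q$ equal the wave on $[-H,H]$ and vanish elsewhere. Then $q$ is even, $\frac15$-Lipschitz, bounded by $\alpha$, and a finite sum of ReLUs. Its primitive $h(x)=\int_0^xq$ is odd, with $|h|\le\frac52\alpha^2$. For an input $Y=(y,y')$, set
$$b^*(y)=D\,q(Dy),\qquad P(Y)=\big(\tfrac12y+b^*(y),\ \theta\,b^*(y)\big).$$
Rotation reverses the sign of the correction: $b^*(\pi y)=-\pi b^*(y)$.

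**Prior setting.** For an image $X=(u,w)$, put $b=w/\theta$ and $\hat y=2(u-b)$. On an output of $P$, this recovers $\hat y=y$. Give the pixel $v$ the label
$$s_v=\pm1\quad\text{if}\quad b_v=\pm b^*(\hat y)_v\ \text{ and }\ |b_v|\ge\theta\alpha,$$
and $s_v=0$ otherwise. Call $v$ *regular* if $s_v\ne0$ and its $2d$ neighbours have the same label. Define
$$f(u,w)=\begin{cases}u^2/2,&|w|\le\theta\alpha,\\ \infty,&\text{otherwise,}\end{cases}\qquad
r_v=\begin{cases}4\alpha^2-b_v^2-s_v\,h((D\hat y)_v),&v\text{ regular},\\ J,&\text{otherwise.}\end{cases}$$

**Mechanism.** The prior admits two orientations, and $P$ selects $+1$ almost everywhere. The outputs for the two orientations differ by about $\alpha$ per pixel. Their objective values, however, differ only by a centred random field of size $\alpha^2$. This field is too weak to pay for the boundaries between orientations, except on enormous regions.

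### 4.2 The Price of Equivariance

By Theorem 3(ii), an equivariant map with gap at most that of $P$ has radius
$$L\ge \frac{J}{16\varepsilon_0}-3,$$
whereas $P$ has radius two. This covers the group convolutional networks of [1] with periodic padding, any width, and any number of orientations divisible by four. With a fixed filter size, their total depth over all unfolding stages must be $\Omega(1/\varepsilon_0)$. No prior of type (B) can force a larger order of radius.

**Theorem 4.** *For every $\pi$-invariant prior of type (B), every $X_0$ and $\sigma>0$, and every integer $\ell\ge1$, there is a measurable equivariant map $F$ of radius $3\ell$ with $\operatorname{gap}(F)\le(dp+1)J/\ell$.*

The map in Theorem 4 need not be Lipschitz or efficiently computable.

## 5 Conclusion

We have found the optimal rates at which near-optimality forces equivariance on Lipschitz proximal networks, for local priors under Gaussian noise. The rate is a square root for smooth interactions and an explicit power of the logarithm for bounded ones. In the bounded case, imposing equivariance can raise the required radius from two to order $1/\varepsilon$.

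These are worst-case statements about the proximal objective. The extremal prior is artificial and depends on the target accuracy, and the results do not conflict with the restoration gains reported in [1]. The best constant in Theorem 1 and the optimal rate for interactions that are only Lipschitz remain open.

## Supplementary Material

### A. Proofs of Theorems 1 and 2

Write $U=P-P^\pi$. This map is $2\Lambda$-Lipschitz, and $\delta^2=n^{-d}\mathbb E\|U(Y)\|^2\le M^2$. We may assume $\delta>0$ and $\varepsilon<\infty$. Constants $C$ depend only on the parameters listed in the theorems.

#### A.1 An exchange inequality

For a set $A$ of pixels, let $\Delta_A(X;Y)\le\Delta(X;Y)$ be the largest decrease of $\mathcal E(\cdot\,;Y)$ obtainable by changing $X$ only on $A$. A window is *cut* if it meets both $A$ and its complement. The next lemma localizes the usual proof that proximal operators are monotone.

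**Lemma 2.** *If $R(X)$ and $R(X')$ are finite, then*
$$\langle (X-X')1_A,\,Y'-Y\rangle\le\Delta_A(X;Y)+\Delta_A(X';Y')+\sum_{W\text{ cut}}c_W,$$
*where $c_W=2J$ for type (B) and $c_W=\frac\beta2\|(X-X')1_W\|^2$ for type (S).*

*Proof.* Exchange the values of $X$ and $X'$ on $A$. The sum $\mathcal E(X;Y)+\mathcal E(X';Y')$ decreases by at most the two $\Delta_A$ terms. The quadratic terms change by $-\langle(X-X')1_A,Y'-Y\rangle$. Pixel terms and uncut windows cancel.

On a cut window, let $x'$ be the restriction of $X'$, and split the restriction of $X-X'$ into its parts $a$ inside $A$ and $a'$ outside. The change is
$$r(x'+a)+r(x'+a')-r(x')-r(x'+a+a').$$
This is at most $2J$ for type (B). For type (S) it equals $\int_0^1\langle\nabla r(x'+ta)-\nabla r(x'+a'+ta),a\rangle\,dt\le\beta\|a\|\|a'\|\le c_W$. ∎

#### A.2 One cube: Theorem 1, and Theorem 2 for $d\ge3$

Set $\beta=0$ for type (B), and put
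$$\tau=\big(8\Lambda+2M/\sigma+36\beta p^d\Lambda^2\big)^{-1}.$$
Fix a set $B$ of pixels. As functions of the noise $z$, with $U$ evaluated at $X_0+\sigma z$, define
$$u=\|U1_B\|\le M\sqrt{|B|},\qquad \psi=\frac{z1_B}{\max(\|z1_B\|,\sqrt{|B|})},$$
$$T_1(z)=z-\frac\tau\sigma u\psi,\qquad T_2(z)=T_1(z)+\frac\tau\sigma U1_B .$$
Let $Y_i=X_0+\sigma T_i(Z)$. The inward step $T_1$ will control the Gaussian tails.

**Change of measure.** We have $\|\psi\|\le1$, and $\psi$ is $|B|^{-1/2}$-Lipschitz. Hence $T_i-\mathrm{id}$ has Lipschitz constant at most $\tau(4\Lambda+M/\sigma)\le\frac12$. With the noise outside $B$ fixed, $T_i$ is therefore a bi-Lipschitz bijection with Jacobian at least $2^{-n_0|B|}$.

Also $\tau u/\sigma\le\frac12\sqrt{|B|}$. If $\|z1_B\|\ge\sqrt{|B|}$, then $\|T_i(z)1_B\|\le\|z1_B\|$. Otherwise $\|T_i(z)1_B\|\le\frac32\sqrt{|B|}$. So the Gaussian density at $T_i(z)$ is at least $e^{-9|B|/8}$ times its value at $z$. Changing variables gives
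$$\mathbb E\,G(Y_i)\le e^{2n_0|B|}\,\mathbb E\,G(Y)\qquad\text{for all measurable }G\ge0.\tag{1}$$

**Exchange.** We have $Y_2-Y_1=\tau U(Y)1_B$, and
$$P(Y_1)-P^\pi(Y_2)=U(Y)+e,\qquad\|e\|\le3\Lambda\tau u\le u/2 .$$
Apply Lemma 2 to $P(Y_1)$ and $P^\pi(Y_2)$ on $B$. Its left side is at least $\tau u^2/2$. For type (S), $c_W\le\beta\|U(Y)1_W\|^2+\beta\|e1_W\|^2$, and the second terms sum to at most $\beta p^d\|e\|^2\le\tau u^2/4$. Thus
$$\frac\tau4u^2\le\Delta_B(P(Y_1);Y_1)+\Delta_B(P^\pi(Y_2);Y_2)+\sum_{W\text{ cut}}c'_W,\tag{2}$$
where $c'_W=2J$ or $\beta\|U(Y)1_W\|^2$, according to the type.

Taking $B=\mathbb T$, which cuts no window, and using (1), we obtain
$$\tau\delta^2\le4e^{2n_0n^d}\varepsilon .\tag{3}$$

**Averaging.** Let $B$ be a cube whose side $m$ is a power of two with $p\le m\le n/2$. It cuts at most $dp2^dm^{d-1}$ windows. No window meets two translates of $B$ by distinct elements of $2m\mathbb Z^d$, so the sum of their $\Delta_B$ terms is at most $\Delta$. Take expectations in (2), apply (1), and average over all translates of $B$:
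$$\frac\tau4m^d\delta^2\le e^{2n_0m^d}(2m)^d\varepsilon+dp2^dm^{d-1}\bar c,$$
where $\bar c=2J$ or $\beta p^d\delta^2$.

Let $m$ be the least power of two that is at least $p$ and at least $8dp2^d\bar c/(\tau\delta^2)$. Then
$$\delta^2\le Ce^{2n_0m^d}\varepsilon .$$
If this $m$ exceeds $n/2$, then $n\le m$, and the same bound follows from (3).

For type (S), $m\le C$, which proves Theorem 1. For type (B), $m\le C\delta^{-2}$, so $\varepsilon\ge\exp(-C\delta^{-2d})$. This proves Theorem 2 for $d\ge3$. ∎

#### A.3 Many scales: Theorem 2 for $d=2$

For a field $g$ write $g(A)=\sum_{v\in A}g_v$, and let $\partial A$ be the edge boundary of $A$.

**Lemma 3** ([11, Theorem 1.6, Proposition 2.2 and (11)]). *Let $g$ be standard Gaussian on a $k\times k$ square of $\mathbb Z^2$, with $k\ge8$. Let $S_k(g)=\max_A g(A)/|\partial A|$, over nonempty subsets of the square, and $\bar S_k=\mathbb ES_k(g)$. Then, with absolute constants,*
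$$c(\log k)^{3/4}\le\bar S_k\le C(\log k)^{3/4}.$$

The cited statements concern connected sets. Since $g(A)$ and $|\partial A|$ are additive over components, the maximum over all sets equals the maximum over connected ones.

**A reflection of the noise.** Partition $\mathbb T$ into $N=(n/m)^2$ blocks $B_j$ of side $m$, a power of two with $m\ge8\Lambda\sigma/\delta$. Put
$$\delta_j^2=m^{-2}\mathbb E\|U(Y)1_{B_j}\|^2,\qquad\Lambda'=M/\sigma+8\sqrt{n_0}\,\Lambda,\qquad\rho_j=\delta_j/\Lambda'\le\sigma .$$
Then $\sum_j\rho_j^2=N\delta^2/\Lambda'^2$. Write $Y=Y_0+\zeta$, where $\zeta=\rho_jZ_1$ on $B_j$ and $Z_1$ is standard Gaussian and independent of $Y_0$.

Let $\nu_j$ be the unit vector in the direction of $U(Y_0)1_{B_j}$. If that vector vanishes, take a fixed unit vector supported in $B_j$. Define
$$g_j=\langle Z_1,\nu_j\rangle,\qquad\chi=\sum_j\rho_jg_j\nu_j,\qquad Y^\perp=Y-\chi,\qquad Y^-=Y^\perp-\chi .$$
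Given $Y_0$, the $\nu_j$ are orthonormal. So $g$ is standard Gaussian and independent of $(Y_0,Y^\perp)$, and $Y^-$ has the law of $Y$.

By the triangle inequality,
$$\langle U(Y^\perp),\nu_j\rangle\ge\|U(Y)1_{B_j}\|-\|(U(Y)-U(Y_0))1_{B_j}\|-\|(U(Y^\perp)-U(Y_0))1_{B_j}\| .$$
The Gaussian Poincaré inequality gives $\mathbb E\|U(Y)1_{B_j}\|\ge m\delta_j-2\Lambda\sigma$. Moreover $\|Y^\perp-Y_0\|\le\|\zeta\|$ and $\mathbb E\|\zeta\|^2=n_0m^2\sum_j\rho_j^2$. The Cauchy–Schwarz inequality now yields
$$\sum_j\rho_j\mathbb E\langle U(Y^\perp),\nu_j\rangle\ge\sum_j\rho_j(m\delta_j-2\Lambda\sigma)-4\sqrt{n_0}\Lambda m\sum_j\rho_j^2\ge\frac{Nm\delta^2}{4\Lambda'} .\tag{4}$$

**Exchange.** Let $A$ be a union of blocks, determined by $g$ and independent auxiliary randomness, with $\mathbb E[g_j1_{B_j\subset A}]=\gamma\ge0$ for every $j$. Apply Lemma 2 on $A$ to $P(Y^-)$ and $P^\pi(Y)$. Its left side is
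$$2\langle(P(Y^-)-P^\pi(Y))1_A,\chi\rangle\ge2\langle U(Y^\perp)1_A,\chi\rangle-4\Lambda\|\chi\|^2 .$$
Take expectations. By independence, (4) and $4\Lambda\le\Lambda'/2$,
$$\frac{\delta^2(\gamma m-1)}{2\Lambda'}\le\varepsilon m^2+\frac{2J}N\,\mathbb E\,\#\{\text{cut windows}\}.\tag{5}$$

**Choice of the region.** Let $k\ge8$ be the least power of two with $\bar S_k\ge\max(1,32Jp\Lambda'/\delta^2)$. Let $m$ be the least power of two that is at least $\max(k^2,p,8\Lambda\sigma/\delta)$. By Lemma 3, $k,m\le\exp(C\delta^{-8/3})$.

Suppose first that $km\le n$. Group the blocks into $k\times k$ tiles, with a uniformly random offset. In each tile take a set $A^*$ of blocks that maximizes $g(A^*)/|\partial A^*|$, with the boundary computed in $\mathbb Z^2$. Keep it with probability $4/|\partial A^*|$, and let $A$ be the union of the kept sets.

Each tile contributes $4\bar S_k$ to the expected sum of $g$, and $4$ to the expected boundary. Hence $\gamma=4\bar S_k/k^2$. Every cut window meets a line of $m$ pixels along a boundary side of a kept set, and each such line meets at most $2pm$ windows. So the expected number of cut windows is at most $8pmN/k^2$. Since $m\ge k^2$, inequality (5) gives
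$$\frac{3\bar S_k\delta^2}{2\Lambda'}\le\varepsilon mk^2+16Jp .$$
By the choice of $k$, it follows that $\varepsilon\ge\delta^2/(\Lambda'mk^2)$.

If $\max(8,8\Lambda\sigma/\delta)\le n<km$, use the single block $\mathbb T$ and keep it when $g>0$. No window is cut and $\gamma>3/8$, so (5) gives $\varepsilon\ge\delta^2/(8\Lambda'n)$. For smaller $n$, inequality (3) gives $\varepsilon\ge\exp(-C\delta^{-2})$.

In all cases $\varepsilon\ge\exp(-C\delta^{-8/3})$, which is Theorem 2. ∎

### B. Proof of Theorem 3

#### B.1 The gain from a weak random field

Let $\xi_v=h((Dy)_v)$ and $a=\frac52\alpha^2$. Each $\xi_v$ is symmetric and bounded by $a$, and $-\xi$ has the law of $\xi$. Put
$$\Gamma(\xi)=\max_{A\subset\mathbb T}\big[\xi(A)-\lambda|\partial A|\big].$$

**Lemma 4.** *There is a constant $C_d$ such that the following holds. If $k$ is a power of two with $8\le k\le n/2$, and $\lambda\ge C_d\,a(\log k)^{2\omega_d}$, then $\mathbb E\,\Gamma(\xi)\le(2d+1)\lambda n^d/k$.*

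*Proof.* Tile $\mathbb T$ by cubes $Q$ of side $k$, and let $\Gamma_Q$ be the same maximum over $A\subset Q$. Splitting a set along the cubes adds at most $2dk^{d-1}$ boundary edges per cube. It therefore suffices to prove $\mathbb E\Gamma_Q\le\lambda k^{d-1}$.

Divide $Q$ into nine classes according to $(v_1,v_2)$ modulo $3$. Within a class, the $\xi_v$ depend on disjoint sets of inputs and are independent.

*Case $d=2$.* Write $\xi$ as the average of nine fields, each equal to $9\xi$ on one class and zero elsewhere. A symmetric variable bounded by $9a$ is dominated in convex order by $9a\operatorname{sign}(g_v)$. It is hence dominated by $12ag_v$, since $\mathbb E|g_v|>3/4$. Convex order passes to vectors with independent coordinates, and $\Gamma_Q$ is convex. Thus
$$\mathbb E\Gamma_Q(\xi)\le\mathbb E\Gamma_Q(12ag)\le4k^2\,\mathbb E\big(12aS_k(g)-\lambda\big)_+ .$$
The function $S_k$ is $\frac14$-Lipschitz because $|A|\le|\partial A|^2/16$. So $\Pr(S_k>\bar S_k+x)\le e^{-8x^2}$. By Lemma 3, a large $C_2$ ensures $\lambda/(12a)\ge\bar S_k+\sqrt{\log k}$. The right side is then at most $48ak^{-6}\le\lambda k$.

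*Case $d\ge3$.* Apply Hoeffding's inequality to each class, and take a union bound over the at most $2k^d$ dyadic subcubes of $Q$. With probability at least $1-1/k$, the mean of $\xi$ on every dyadic subcube of side $\ell$ is at most $a\mu_\ell$ in absolute value, where
$$\mu_\ell=\min\big(1,\ C\sqrt{\log k}\;\ell^{-d/2}\big).$$

Work on this event, and expand $\xi$ into its mean on $Q$ and the differences of successive dyadic averages. On a subcube $Q'$ of side $\ell$, the corresponding difference has mean zero and is bounded by $2a\mu_{\ell/2}$. Its sum over $A\cap Q'$ is therefore at most $2a\mu_{\ell/2}\min(|A\cap Q'|,|Q'\setminus A|)$.

By the edge isoperimetric inequality in a cube, this minimum is at most $\ell$ times the number of edges of $\partial A$ inside $Q'$. Using also $|A|\le k|\partial A|$ for the mean on $Q$, we get
$$\xi(A)\le Ca|\partial A|\sum_{\ell\text{ dyadic}}\ell\mu_\ell\le C'a|\partial A|(\log k)^{1/d}.$$
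The last step holds because $d\ge3$: the terms decay geometrically on both sides of $\ell\asymp(\log k)^{1/d}$.

So $\Gamma_Q=0$ on this event if $C_d\ge C'$. Off the event, $\Gamma_Q\le ak^d$. Hence $\mathbb E\Gamma_Q\le ak^{d-1}\le\lambda k^{d-1}$. ∎

#### B.2 Parameters and basic properties

Let $k$ be the least power of two with $k\ge4J/\varepsilon_0$, so that $n\ge2k$. Put $\lambda=J/(8d)$, and define $\alpha$ by $\lambda=C_d\,a(\log k)^{2\omega_d}$. Then
$$\alpha\asymp(\log(1/\varepsilon_0))^{-\omega_d}.$$
For small $\varepsilon_0$ we have $k\ge8$, $28\alpha^2\le J$, $80\alpha\le\sigma$ and $3\alpha\le1$.

**The prior is admissible.** The term $r_v$ depends on pixels within distance three. On regular pixels $|b_v|\le\alpha$, so $0\le r_v\le\frac{13}2\alpha^2\le J$. The sets on which $v$ is regular with a given sign are closed and disjoint, and $r_v$ is continuous on each. Hence $r_v$ is lower semicontinuous. Rotation reverses the signs of both $s_v$ and $h((D\hat y)_v)$, so $R$ is invariant.

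**The network satisfies (A).** Its Lipschitz constant is at most $\frac12+\frac15+\frac\theta5\le1$. Also $P-P^\pi=2(b^*,\theta b^*)$, which is bounded pixelwise by $3\alpha\le1$.

**The equivariant error.** Condition on all inputs except $y_{v+2e_1}$. Then
$$b^*_v=\tfrac14q(G+c_1)+c_2,\qquad G\sim N(0,\sigma^2/16),$$
for constants $c_1,c_2$. The period $20\alpha$ is at most the standard deviation of $G$. By Poisson summation, the density of $G+c_1$ modulo the period is at least half the uniform density.

At a uniform phase the untruncated wave is uniform on $[-\alpha,\alpha]$, so it would give $\mathbb E|b_v^*|\ge\alpha/16$. By dominated convergence, $\mathbb E|b^*_v|\ge\alpha/20$ for large $H$. Therefore
$$\delta\ge\alpha/10 .\tag{6}$$

The same representation shows $\Pr(b^*_v=0)\le\Pr(|(Dy)_{v+e_1}|\ge H)$, because $q$ takes each value only finitely often in $(-H,H)$. We can thus choose first $H$ large and then $\theta$ small, independently of $n$, so that (6) holds and
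$$(2d+1)J\Pr(|b_v^*|<\theta\alpha)+\tfrac12\theta^2\alpha^2+\theta\alpha\sigma\le\varepsilon_0/4 .\tag{7}$$

#### B.3 A lower bound on the objective

Let $X$ have finite prior value, so that $|b_v|\le\alpha$. Let $I$ be its number of irregular pixels. Put
$$z=\tfrac12(y-\hat y),\qquad\mathcal E_0=\sum_v\big(\tfrac14y_v^2+\tfrac12y_v'^2+4\alpha^2\big).$$
Completing the square gives
$$\mathcal E(X;Y)=\sum_v\Big[\tfrac14y_v^2+(b_v-z_v)^2+\tfrac12(w_v-y'_v)^2+r_v\Big].\tag{8}$$

Define $\tilde b=D\big(s\cdot q(D\hat y)\big)$, with the product taken pixelwise. Then $|\tilde b_v|\le\alpha$, and $\tilde b_v=b_v$ at every regular pixel. Since $h'=q$ is $\frac15$-Lipschitz and $Dy=D\hat y+2Dz$, Taylor's formula gives
$$\langle s,\xi\rangle\ge\sum_vs_vh((D\hat y)_v)+2\langle\tilde b,z\rangle-\tfrac25\|z\|^2 .$$
Consequently
$$\sum_v\big[(b_v-z_v)^2+r_v\big]+\langle s,\xi\rangle\ge\sum_v\Big[b_v^2+r_v+s_vh((D\hat y)_v)+2(\tilde b_v-b_v)z_v+\tfrac35z_v^2\Big].$$

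At a regular pixel the summand on the right is at least $4\alpha^2$. At an irregular pixel it is at least
$$J-\tfrac52\alpha^2-\tfrac53(2\alpha)^2\ge4\alpha^2+J/2 .$$
Also $\frac12(w_v-y'_v)^2\ge\frac12y_v'^2-\theta\alpha|y'_v|$. Substituting in (8),
$$\mathcal E(X;Y)\ge\mathcal E_0-\langle s,\xi\rangle+\tfrac J2I-\theta\alpha\|y'\|_1 .$$

Let $A_\pm=\{v:s_v=\pm1\}$. Both endpoints of an edge in $\partial A_\pm$ are irregular, so $|\partial A_\pm|\le dI$. Hence $\frac J4I\ge\lambda(|\partial A_+|+|\partial A_-|)$, and
$$\mathcal E(X;Y)\ge\mathcal E_0-\Gamma(\xi)-\Gamma(-\xi)+\tfrac J4I-\theta\alpha\|y'\|_1 .\tag{9}$$
By Lemma 4, $\mathbb E[\Gamma(\xi)+\Gamma(-\xi)]\le Jn^d/k\le\varepsilon_0n^d/4$.

#### B.4 Proof of (i) and (ii)

For $X=P(Y)$ we have $z=0$, and $s_v=1$ unless $|b^*_v|<\theta\alpha$. The quantity $b_v^2+r_v$ equals $4\alpha^2-\xi_v$ at regular pixels. It is at most $4\alpha^2-\xi_v+J$ at the others. Moreover $\mathbb E\xi_v=0$, and $w$ is independent of $y'$. So (8) gives
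$$\mathbb E\,\mathcal E(P(Y);Y)\le\mathbb E\,\mathcal E_0+n^d\Big[(2d+1)J\Pr(|b^*_v|<\theta\alpha)+\tfrac12\theta^2\alpha^2\Big].$$
Combining this with (7) and (9), every measurable $F$ with finite gap satisfies
$$\mathbb E\,\mathcal E(F(Y);Y)\ge\mathbb E\,\mathcal E(P(Y);Y)-\tfrac12\varepsilon_0n^d+\tfrac J4\,\mathbb E\,I(F(Y)).\tag{10}$$

Take $F$ to be the exact minimizer. Then $\operatorname{gap}(P)\le\varepsilon_0/2$. The prior and the law of $Y$ are $\pi$-invariant, so $\operatorname{gap}(P^\pi)=\operatorname{gap}(P)$. Together with (6), this proves (i).

Now let $F$ be equivariant with radius $L$ and finite gap. If $n<4L+10$, the bound in (ii) is negative and there is nothing to prove.

Otherwise, the label $s_v$ of $F(Y)$ depends only on inputs within distance $L+2$. The labels at $v$ and $v'=v+(2L+5)e_1$ are therefore independent. Each has a symmetric law, because the quarter turn about a pixel preserves the law of $Y$, commutes with $F$, and reverses the label there. Hence
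$$\Pr(s_v=s_{v'}\ne0)\le\tfrac12 .$$
This event occurs whenever all $2L+6$ pixels from $v$ to $v'$ are regular. By translation invariance, each pixel is irregular with probability at least $1/(4L+12)$. Inequality (10) now gives (ii). ∎

### C. Proof of Theorem 4

We use a random low-diameter partition of the kind introduced in [16], drawing the randomness from the noise. Averaging $r$ over the four quarter turns leaves $R$ unchanged, so we may assume that $r$ itself is invariant.

Give each pixel a rank, namely the fractional part of its first input channel divided by a small $\eta>0$. Each pixel chooses the pixel of highest rank within distance $\ell$. Pixels with the same choice form a cell, and a pixel that faces a tie forms its own cell. The cell of $v$ lies within distance $2\ell$ of $v$ and is determined by the inputs within distance $3\ell$.

On each cell, minimize the sum of the data terms, the pixel terms and the windows contained in that cell. As in Section 3.2, the minimizer is almost surely unique. Output it, and output zero on the cell in the exceptional case. This defines a measurable equivariant map $F$ of radius $3\ell$.

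Since $r\ge0$, the cell minima sum to at most $\min\mathcal E(\cdot\,;Y)$. So almost surely $\Delta(F(Y);Y)$ is at most $J$ times the number of windows not contained in a cell. In particular $\operatorname{gap}(F)\le J$, which settles the case $\ell\le p_0:=(p-1)/2$.

Suppose $\ell>p_0$. If $n\le2(\ell+p_0)$, radius $3\ell$ covers the torus, and we use the exact minimizer instead.

Otherwise, $W_v$ lies in one cell whenever the highest rank within distance $\ell+p_0$ of $v$ is unique and occurs within distance $\ell-p_0$. For independent uniform ranks this fails with probability
$$1-\Big(\frac{2\ell-2p_0+1}{2\ell+2p_0+1}\Big)^d\le\frac{dp}\ell .$$
For small $\eta$, the ranks in this cube are within total variation distance $1/\ell$ of independent uniform variables, uniformly in $X_0$. Hence $\operatorname{gap}(F)\le(dp+1)J/\ell$. ∎
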